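\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}

\title[Cusps and smoothness of Lemke-Howson paths]{Cusps and smoothness of
Lemke-Howson paths in semidefinite games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit the theorem of Ickstadt, Theobald, Tsigaridas and Varvitsiotis that
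the Lemke-Howson path of a non-degenerate semidefinite game is smooth away from
its event points. As stated, the theorem is false. We give a game whose path has
a cusp and no event point, although every game along the homotopy is
non-degenerate and has a unique Nash equilibrium.

We then give a short proof of two corrected versions. The conclusion holds for
all games outside a proper algebraic subset, and it holds in every game at the
simple solutions of the complementarity equations. If the equilibria are only
assumed to be isolated, there are finitely many exceptional points, and none in
the zero-sum case.
\end{abstract}

\maketitle

\section{Introduction}

The Lemke-Howson algorithm \cite{lh} finds a Nash equilibrium of a bimatrix game
by following a piecewise linear path. One way to describe this path is to pay a
large bonus for one pure strategy and to track the equilibria while the bonus is
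withdrawn \cite{gw,hp}.

In a \emph{semidefinite game} \cite{itt}, the players choose density matrices
instead of probability vectors. In response to a question of Bostanci and
Watrous \cite{bw}, Ickstadt, Theobald, Tsigaridas and Varvitsiotis \cite{ittv}
carried the bonus homotopy over to these games. The role of the pivots is taken
by \emph{event points}, at which strict complementarity fails. Their main
theorem \cite[Theorem~6.3]{ittv} asserts the following.
\begin{itemize}
\item[(S)] In a non-degenerate semidefinite game, the Lemke-Howson path is smooth
at all of its points other than event points and Nash equilibria of the game.
\end{itemize}

Our aim was a simpler proof of (S). However, (S) is false, so it cannot be proved
at full strength. Section~\ref{se:cusp} gives a counterexample with strategies of
sizes $3\times 3$ and $2\times 2$ and locates the error in the proof in
\cite{ittv}. Non-degeneracy requires the complementarity equations to have
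finitely many solutions, but it does not prevent a solution from being multiple.

In Section~\ref{se:smooth}, we prove the conclusion of (S) under either of two
modified hypotheses: the game is generic, or the solution in question is simple.
The strictly complementary pairs of matrices form a manifold, and on this
manifold the path is a level set of an affine map. The first version then follows
from Sard's theorem, without computing a Jacobian, and the second from a
dimension count. We also show that part of (S) survives under the finiteness
hypothesis of \cite{ittv}.

The tools behind these positive results are classical. Describing a complementary
pair by its difference is Minty's parametrization \cite{minty}. Its
game-theoretic counterpart is the structure theorem of Kohlberg and Mertens
\cite{km}, see Bich and Fixary \cite{bf} for semialgebraic strategy sets. Sard's
theorem was applied to equilibria by Harsanyi \cite{harsanyi} and to homotopies
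by Chow, Mallet-Paret and Yorke \cite{cmy}. Closest to our argument are the work
of Govindan and Wilson \cite{gw} on finite games and that of Drusvyatskiy, Ioffe
and Lewis \cite{dil} on generic semialgebraic problems. For semidefinite
\emph{programs}, uniqueness and strict complementarity do imply smoothness. This
rests on results of Alizadeh, Haeberly and Overton \cite{aho97,aho98}, see Bellon,
Henrion, Kungurtsev and Mare\v{c}ek \cite{bhkm}. Our counterexample shows that
this implication does not extend to non-zero-sum games.

\section{Preliminaries\label{se:prelim}}

\subsection{Semidefinite games and the bonus homotopy}

Write $\sym_n$ for the space of real symmetric $n\times n$-matrices with the
Frobenius inner product, and $\sym_n^+$ for the positive semidefinite cone. A
semidefinite game $G$ is a pair of linear maps $\Phi_A:\sym_n\to\sym_m$ and
$\Phi_B':\sym_m\to\sym_n$. The players choose
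\[
  X\in\cX=\{X\in\sym_m^+ : \tr X=1\},\qquad
  Y\in\cY=\{Y\in\sym_n^+ : \tr Y=1\}
\]
and receive $\langle X,\Phi_A(Y)\rangle$ and $\langle \Phi_B'(X),Y\rangle$,
respectively. Fix an index $k$ and put $E=e_ke_k^T$. For $t\ge 0$, the game
$G(t)$ is obtained by replacing $\Phi_A$ with
\[
  \Phi_{A,t}(Y)=\Phi_A(Y)+t\,\tr(Y)E .
\]
With the slack matrices $W=wI_m-\Phi_{A,t}(Y)$ and $V=vI_n-\Phi_B'(X)$, the
\emph{complementarity equations} of $G(t)$ in the unknowns $(X,Y,w,v)$ are
\begin{equation}\label{eq:comp}
  \tr X=\tr Y=1,\qquad XW=0,\qquad YV=0 .
\end{equation}
Taking traces shows that $w$ and $v$ are the two payoffs. A density matrix
maximizes $\langle\,\cdot\,,M\rangle$ if and only if its image lies in the
eigenspace of the largest eigenvalue of $M$. Hence the Nash equilibria of $G(t)$
are the real solutions of \eqref{eq:comp} with $X,Y,W,V\succeq 0$. The
Lemke-Howson paths run in the set
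\[
  \cL=\{(X,Y,t) : t>0,\ (X,Y)\text{ is a Nash equilibrium of }G(t)\}.
\]

\begin{definition}
A point of $\cL$ is a \emph{non-event point} if it is strictly complementary,
that is, $\rank X+\rank W=m$ and $\rank Y+\rank V=n$. Otherwise it is an
\emph{event point}. It is \emph{smooth} if near this point $\cL$ is a
real-analytic submanifold of dimension one.
\end{definition}

Our counterexamples are not even $C^1$, so the choice of the smoothness class
does not affect them.

\subsection{Non-degeneracy}

We recall \cite[Definition~3.3]{ittv}.

\begin{definition}
A semidefinite game is \emph{non-degenerate} if the following hold.
\begin{itemize}
\item[I)] For all $X\in\cX$ and $Y\in\cY$, with $w$ and $v$ the best response
payoffs, $\rank V\ge n-\rank X$ and $\rank W\ge m-\rank Y$.
\item[II)] The complementarity equations have finitely many solutions with $X,Y$
complex symmetric and $w,v\in\C$.
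\end{itemize}
\end{definition}

In parts of \cite{ittv}, the normalization $w=v=1$ replaces $\tr X=\tr Y=1$. Our
examples satisfy the following condition, which implies II) in both
normalizations and is unaffected by adding constants to the payoffs.
\begin{itemize}
\item[II$^*$)] Up to scaling $X$ and $Y$ separately, only finitely many pairs of
nonzero complex symmetric matrices satisfy $XW=0$ and $YV=0$ for some $w,v\in\C$.
\end{itemize}

For fixed $t$, the linearization of \eqref{eq:comp} at a solution is
\begin{equation}\label{eq:lin}
\begin{gathered}
  \tr H=\tr K=0,\qquad HW+X\dot W=0,\qquad KV+Y\dot V=0,\\
  \text{where}\quad \dot W=\dot wI_m-\Phi_A(K),\quad \dot V=\dot vI_n-\Phi_B'(H).
\end{gathered}
\end{equation}
A real solution of \eqref{eq:comp} is \emph{simple}, or of multiplicity one, if
\eqref{eq:lin} has no nonzero solution
$(H,K,\dot w,\dot v)\in\sym_m\times\sym_n\times\R^2$.

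\section{A Lemke-Howson path with a cusp\label{se:cusp}}

For a symmetric $2\times2$-matrix $Y$ we use the coordinates
\[
  y_0=\tr Y,\qquad y_1=Y_{11}-Y_{22},\qquad y_2=2Y_{12}.
\]
Then $4\det Y=y_0^2-y_1^2-y_2^2$, and $\cY$ is the disc $y_0=1$,
$y_1^2+y_2^2\le1$. Let $m=3$, $n=2$, $k=1$ and define $G$ by
\begin{equation}\label{eq:game}
  \Phi_A(Y)=\begin{pmatrix} y_0&y_1&y_2\\ y_1&0&0\\ y_2&0&0\end{pmatrix},
  \qquad
  \Phi_B'(X)=\begin{pmatrix} p&q\\ q&-p\end{pmatrix},
\end{equation}
where $p=X_{22}+X_{33}$ and $q=X_{11}-4X_{12}+4X_{22}+X_{23}$.

We record two computations, both valid over $\C$. First, if $w\neq0$ is an
eigenvalue of $\Phi_{A,t}(Y)$, then its eigenspace is spanned by $(w,y_1,y_2)^T$,
and these eigenvalues are the nonzero roots of
\begin{equation}\label{eq:eig}
  w^2-(1+t)\,y_0w=y_1^2+y_2^2 .
\end{equation}
If $(y_1,y_2)\ne0$, the kernel of $\Phi_{A,t}(Y)$ is spanned by $(0,-y_2,y_1)^T$.
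Second, for $X=xx^T$ we have
\begin{equation}\label{eq:pq}
\begin{gathered}
  p=x_2^2+x_3^2,\qquad q=(x_1-2x_2)^2+x_2x_3,\\
  x_3p-x_2q=x_3^3-x_2(x_1-2x_2)^2 .
\end{gathered}
\end{equation}
Thus $x_3p=x_2q$ defines a cuspidal cubic. Its points with $x_2=1$ are
parametrized bijectively, over $\R$ and over $\C$, by $x=(2+s^3,1,s^2)^T$.

The hypothesis of (S) can be read as a condition on $G$ alone or on the games
$G(t)$ as well. The next theorem refutes both readings.

\begin{thm}\label{th:cusp}
Let $G$ be the game \eqref{eq:game}. For every $t\ge0$, the game $G(t)$ is
non-degenerate and has exactly one Nash equilibrium. The set $\cL$ is an arc
without event points. Its point
\[
  X=\frac15\begin{pmatrix}4&2&0\\2&1&0\\0&0&0\end{pmatrix},\qquad
  Y=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad t=\frac12
\]
is not a Nash equilibrium of $G$, and no $C^1$ curve in $\cL$ passes through it
with nonzero velocity. In particular, \textup{(S)} is false.
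\end{thm}

\begin{proof}
\emph{The equilibria.} For $Y\in\cY$, the matrix $\Phi_{A,t}(Y)$ has trace
$1+t>0$. Its largest eigenvalue $w$ is therefore positive and simple, and the
only best response to $Y$ is $X=xx^T/\|x\|^2$ with $x=(w,y_1,y_2)^T$. By
\eqref{eq:pq}, every $X\in\cX$ of rank one has $(p,q)\ne0$. The second player's
payoff is $py_1+qy_2$, so the only best response to such an $X$ is
$(y_1,y_2)=(p,q)/\sqrt{p^2+q^2}$. In terms of ranks, $\rank W=2$ for all
$Y\in\cY$, and $\rank V=1$ for all $X\in\cX$ of rank one. This proves
condition~I) and shows that all equilibria are strictly complementary.

At an equilibrium we have $y_1^2+y_2^2=1$, hence $p>0$ by \eqref{eq:pq}, and
hence $y_1>0$. Given these properties, $Y$ is the best response to $X$ exactly
when $y_2p=y_1q$, that is, when $x$ lies on the cubic. Together with
\eqref{eq:eig}, this shows that the equilibria of $G(t)$ correspond to the
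$s\in\R$ with
\[
  (w,y_1,y_2)=\frac{(2+s^3,\,1,\,s^2)}{\sqrt{1+s^4}},\qquad w>0,\qquad
  t=w-\frac1w-1 .
\]
Since
\[
  \frac{dw}{ds}=\frac{s^2(s-1)^2(s^2+2s+3)}{(1+s^4)^{3/2}}
\]
and $w\to\pm\infty$ as $s\to\pm\infty$, the map $s\mapsto w$ is an increasing
bijection of $\R$. The map $w\mapsto t$ is an increasing bijection from
$\R_{>0}$ to $\R$. So each $G(t)$ has exactly one equilibrium, and
$\gamma(s)=(X,Y,t)$ is a homeomorphism from an open interval onto $\cL$.

\emph{The cusp.} The point in the statement is $\gamma(0)$. Since $X$ determines
$s$ and thus $t$, this point is not an equilibrium of $G(0)$. The coordinates of
$\gamma$ are analytic functions of $s^2$ and $s^3$, so
\[
  \gamma(s)=\gamma(0)+s^2\xi+O(s^3),
\]
and $\xi\neq0$ because $X_{23}=s^2/5+O(s^3)$. Hence the unit vector pointing from
$\gamma(0)$ to $\gamma(s)$ tends to $\xi/\|\xi\|$ as $s\to0$ from either side. A
$C^1$ curve passing through $\gamma(0)$ with nonzero velocity would produce two
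opposite limits.

\emph{Condition \textup{II$^*$)}.} Let $X,Y$ be nonzero complex symmetric
matrices with $XW=0$ and $YV=0$. By transposing, the columns of $X$ lie in
$\ker W$, and $Y$ commutes with $\Phi_B'(X)$. Moreover, if $Y$ is invertible,
then $V=0$. Therefore
\begin{equation}\label{eq:alt}
  y_2p=y_1q,\qquad\text{and}\qquad \det Y=0\ \text{ or }\ p=q=0 .
\end{equation}

Suppose that $y_1=y_2=0$. Then $Y$ is a multiple of $I_2$ and $p=q=0$. Since
$\Phi_{A,t}(Y)$ is a nonzero multiple of $E$, either $X$ is a multiple of $E$, or
its first row and column vanish. The first option contradicts $q=0$. In the
second, $p=q=0$ determines $X$ up to scaling.

Suppose that $(y_1,y_2)\neq0$ and $w=0$. After scaling, $X=xx^T$ with
$x=(0,-y_2,y_1)^T$. The values $p=y_1^2+y_2^2$ and $q=y_2(4y_2-y_1)$ are not both
zero. So \eqref{eq:alt} gives $y_2(2y_1^2-4y_1y_2+y_2^2)=0$ and
$y_0^2=y_1^2+y_2^2$, which leaves finitely many points $(y_0:y_1:y_2)$.

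Finally, suppose that $(y_1,y_2)\neq0$ and $w\ne0$. Then $X$ is a multiple of
$xx^T$, where $x=(w,y_1,y_2)^T$ lies on the cubic by \eqref{eq:alt}. This forces
$y_1\neq0$. After scaling $X$ and $Y$, we have $X=xx^T$ with
$x=(2+s^3,1,s^2)^T$, and $p=y_1^2+y_2^2=1+s^4$. By \eqref{eq:eig},
$y_0=(w^2-p)/((1+t)w)$, so $s$ determines the pair. By \eqref{eq:alt}, we have
$p=0$ or $y_0^2=p$, whence
\[
  p\cdot\bigl((w^2-p)^2-(1+t)^2w^2p\bigr)=0 .
\]
The left-hand side is a monic polynomial of degree $16$ in $s$, so it has
finitely many roots.
\end{proof}

\begin{remark}
The proof in \cite[Section~6]{ittv}, where $w$ is normalized to $1$, takes the
differential of $XW$ to be $WH-X\Phi_A(K)$. The columns of these two terms lie in
orthogonal subspaces, so both terms would vanish on the kernel of the
differential. A kernel vector would then give a line of solutions, contrary
to~II). But the first term of the differential is $HW$, and the two terms can
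cancel. At the cusp, the vector $\xi=(H,K,0)$ gives a solution of \eqref{eq:lin}
with
\[
  HW=X\Phi_A(K)=\tfrac25\,(2,1,0)^Te_3^T\neq0 .
\]
For diagonal matrices $HW=WH$, so this problem does not arise in bimatrix games.
\end{remark}

\begin{remark}
In \cite[Section~5.2]{ittv} the bonus is added to all entries of a slice of the
payoff tensor. For our game this replaces $tE$ by $t(1+y_2)E$. The resulting path
is the image of $\cL$ under the diffeomorphism $(X,Y,t)\mapsto(X,Y,t/(1+y_2))$ of
the region $y_2>-1$, so it also has a cusp.
\end{remark}

The paths in \cite{ittv} are described as starting at $X=E$ for a large bonus. In
the game \eqref{eq:game}, this holds only in the limit $t\to\infty$. Requiring
such a start does not exclude singular non-event points.

\begin{example}
Let $m=n=2$, $k=1$ and
\[
  \Phi_A(Y)=\begin{pmatrix}Y_{11}&3Y_{12}\\3Y_{12}&Y_{22}\end{pmatrix},\qquad
  \Phi_B'(X)=X .
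\]
The pair $X=Y=E$ is a strictly complementary equilibrium for every $t\ge0$. For
$u=(\cos\theta,\sin\theta)^T$ and $t=2\cos2\theta$ we have
$\Phi_{A,t}(uu^T)=3uu^T-2\sin^2\theta\, I_2$, so $X=Y=uu^T$ is an equilibrium as
well. These two branches of $\cL$ cross at the non-event point $(E,E,2)$.

Yet $G(t)$ is non-degenerate for all $t\ge0$ with $t\neq1$. Indeed,
$\Phi_{A,t}(Y)$ is scalar only if $Y$ is a multiple of the invertible matrix
$\diag(1-t,1+t)$. Together with $\Phi_B'(X)=X$, this gives~I). For II$^*$), if
$Y$ is invertible, then $V=0$, so $X$ is scalar and $W=0$. This determines the
pair up to scaling. If $Y$ is singular, then $\Phi_{A,t}(Y)$ is not scalar, and
$X$ is a multiple of $xx^T$ for one of its at most two eigendirections $x$. Both
$Y$ and $\Phi_{A,t}(Y)$ commute with the non-scalar $2\times2$-matrix $X$, hence
with each other. This means $y_2(ty_0-2y_1)=0$, and these two lines meet the
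irreducible conic $\det Y=0$ in finitely many points.
\end{example}

\section{On the smoothness of the paths\label{se:smooth}}

We now prove the corrected versions of (S). The idea is to treat the slack
matrices as independent variables and to solve the nonlinear conditions first,
since they do not involve the game.

\begin{lemma}\label{le:manifold}
The set
\[
  \cM_m=\{(X,W,w)\in\cX\times\sym_m^+\times\R : XW=0,\ \rank X+\rank W=m\}
\]
is a real-analytic submanifold of dimension $\dim\sym_m$.
\end{lemma}

\begin{proof}
By simultaneous diagonalization, $X,W\in\sym_m$ are positive semidefinite with
$XW=0$ and $\rank X+\rank W=m$ if and only if $Z=X-W$ is invertible and
$X+W=(Z^2)^{1/2}$. The square root is analytic on positive definite matrices. So
in the coordinates $(X-W,X+W)$, these pairs form the graph of an analytic map on
an open subset of $\sym_m$. This graph is invariant under positive scaling, so
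$1$ is a regular value of the function $\tr X$ on it. The condition $\tr X=1$
thus removes one dimension, and the free variable $w$ adds one.
\end{proof}

We use Sard's theorem \cite{sard}, which states that the critical values of a
$C^\infty$ map between manifolds have measure zero. We also use two standard
facts from \cite[Chapter~2]{bcr}. Sets defined by first-order formulas over $\R$
are semialgebraic, and a semialgebraic set of measure zero lies in a proper
algebraic subset.

\begin{thm}\label{th:smooth}
Fix $m$, $n$ and $k$.
\begin{itemize}
\item[a)] For all games outside a proper algebraic subset of the space of games,
every non-event point of $\cL$ is smooth.
\item[b)] In every game, a non-event point of $\cL$ which is a simple solution of
\eqref{eq:comp} is smooth.
\end{itemize}
\end{thm}

\begin{proof}
Let $\cM=\cM_m\times\cM_n$ and define
$\Psi_G:\cM\times\R_{>0}\to\sym_m\times\sym_n$ by
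\[
  \Psi_G=\bigl(wI_m-W-\Phi_A(Y)-tE,\ \ vI_n-V-\Phi_B'(X)\bigr).
\]
By Lemma~\ref{le:manifold}, the domain has one dimension more than the target.
The zeros of $\Psi_G$ are the non-event points $(X,Y,t)$ together with their
payoffs and slack matrices, which are polynomials in $(X,Y,t)$. The non-event
points form an open subset of $\cL$, given by $\det(X+W)\det(Y+V)\ne0$. By the
implicit function theorem, a non-event point is therefore smooth whenever the
differential of $\Psi_G$ is surjective there.

a) The games for which $0$ is a critical value of $\Psi_G$ form a semialgebraic
set $\mathcal B$, because $\cM$ and its tangent bundle are semialgebraic. For
$(C,D)\in\sym_m\times\sym_n$, adding $\tr(Y)C$ to $\Phi_A(Y)$ and $\tr(X)D$ to
$\Phi_B'(X)$ turns $\Psi_G$ into $\Psi_G-(C,D)$. By Sard's theorem, for every $G$
the modified game lies outside $\mathcal B$ for almost all $(C,D)$. By Fubini's
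theorem, $\mathcal B$ has measure zero, so it lies in a proper algebraic subset.

b) Fix $t$, and let $(H,\dot W,\dot w,K,\dot V,\dot v)$ be a tangent vector of
$\cM$ in the kernel of the differential of $\Psi_G$. Tangency to $\cM$ gives the
first line of \eqref{eq:lin}, and lying in the kernel gives the second. Since the
solution is simple, the vector is zero. As $\dim\cM=\dim(\sym_m\times\sym_n)$,
the differential is surjective.
\end{proof}

By part b), statement (S) becomes true if condition~II) is imposed on $G(t)$ and
strengthened to require simple solutions. Condition~I) is not needed in either
part. Part a) also covers the points at which $t$ changes direction along the
path, where the solution cannot be simple.

\begin{remark}\label{re:bonus}
One can also keep the game and perturb the bonus. Let $G$ be arbitrary, and pay
the players the bonuses $t\langle C,X\rangle$ and $t\langle D,Y\rangle$, so that
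the usual homotopy is the case $(C,D)=(E,0)$. The non-event points of this
homotopy form the fiber of $t^{-1}\Psi_G+(E,0)$ over $(C,D)$. By Sard's theorem,
for almost every $(C,D)$ they are all smooth.
\end{remark}

We return to the hypothesis used in \cite{ittv}. If $G(t)$ satisfies~II), then
its equilibria are isolated. The following proposition needs only this
consequence. Part~a) is a standard application of semialgebraic triviality.
Part~b) adapts the argument of \cite[Theorem~3.1]{aho98} and ends with a line of
solutions, as in \cite{ittv}.

\begin{prop}\label{pr:isolated}
Let $G$ be any semidefinite game, and let $\cL'$ be the set of non-event points
$(X,Y,t)$ for which $(X,Y)$ is an isolated Nash equilibrium of $G(t)$.
\begin{itemize}
\item[a)] All but finitely many points of $\cL'$ are smooth points of $\cL$.
\item[b)] If $G$ is zero-sum, then all points of $\cL'$ are smooth points of $\cL$.
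\end{itemize}
\end{prop}

\begin{proof}
a) Apply Hardt's theorem \cite[Theorem~9.3.2]{bcr} to the function $t$ on $\cL$.
It gives a partition of $\R_{>0}$ into finitely many points and open intervals
such that, over each part $J$, there is a semialgebraic homeomorphism preserving
$t$ between $\cL$ and a product $J\times F_J$. Each semialgebraic set $F_J$ has
finitely many isolated points. So finitely many points of $\cL'$ lie over the
one-point parts. Over an interval, each isolated point of $F_J$ yields an open
subset of $\cL$ which is the graph of a semialgebraic function of $t$. Such a
function is analytic outside a finite set.

b) Let $(H,K,\dot w,\dot v)$ solve \eqref{eq:lin}. In block form with respect to
$\R^m=\im X\oplus\im W$, we have $X=\diag(X_1,0)$ and $W=\diag(0,W_2)$ with
$X_1,W_2$ positive definite. The equation $HW+X\dot W=0$ reads
\[
  \dot W_{11}=0,\qquad H_{22}=0,\qquad \dot W_{12}=-X_1^{-1}H_{12}W_2 .
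\]
Hence $\langle H,\dot W\rangle=-2\,\|X_1^{-1/2}H_{12}W_2^{1/2}\|^2\le0$, and
likewise $\langle K,\dot V\rangle\le0$. Since $\tr H=\tr K=0$ and $G$ is zero-sum,
\[
  \langle H,\dot W\rangle+\langle K,\dot V\rangle
  =-\langle H,\Phi_A(K)\rangle-\langle\Phi_B'(H),K\rangle=0 .
\]
It follows that $H=\diag(H_{11},0)$ and $\dot W=\diag(0,\dot W_{22})$, and
similarly for $K$ and $\dot V$. For small $|\lambda|$, the pair
$(X+\lambda H,Y+\lambda K)$ is then an equilibrium of $G(t)$ with slack matrices
$W+\lambda\dot W$ and $V+\lambda\dot V$. As $(X,Y)$ is isolated, $H=K=0$, and
\eqref{eq:lin} gives $\dot w=\dot v=0$. So the solution is simple, and
Theorem~\ref{th:smooth}~b) applies.
\end{proof}

By Theorem~\ref{th:cusp}, the exceptional set in a) can be nonempty, and the
zero-sum assumption in b) cannot be dropped.

\section{Conclusion and outlook}

For semidefinite games, strict complementarity and finiteness of the solution set
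do not guarantee a smooth Lemke-Howson path, even when all equilibria along the
homotopy are unique. Smoothness between event points does hold at simple
solutions, for generic games and for generic bonuses. Since the proofs of the two
generic statements are not quantitative, a natural next question is how to choose
an explicit perturbation, in analogy with the lexicographic rule for degenerate
bimatrix games.

\end{document}
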